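# The Spectral Dai-Yuan-Type Conjugate Gradient Method Beats Steepest Descent in the Worst Case on Ill-Conditioned Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the spectral Dai-Yuan-type conjugate gradient method (SDYCG) of Zhou and Ni is faster than steepest descent in the worst case over smooth strongly convex functions. With exact line search, it is faster when the condition number $\kappa$ is large and slower when $\kappa$ is near $1$. As $\kappa\to\infty$, its worst-case asymptotic factor for function values is $1-c/\kappa$ with $5+2\sqrt6-o(1)\le c\le10+o(1)$, whereas steepest descent has $c\to4$. The limiting speed-up is therefore between $2.47$ and $2.5$. We also replace the constant $2$ in the first entry of the spectral parameter by any fixed number in $(1,2]$. The limiting speed-up is determined exactly for infinitely many of these methods, and its supremum over the family is exactly $4$. The convergence bound also holds for sufficiently accurate inexact line searches.

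## 1. Introduction

Conjugate gradient methods are chosen in the expectation that they outperform steepest descent. For convex quadratics this is a classical theorem, but much less is known for other functions. We consider

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is differentiable and has the following properties for some $0<\mu<L$.

**(P1)** The function $f(x)-\frac\mu2\|x\|^2$ is convex.

**(P2)** The gradient of $f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

This class is denoted by $\mathcal F_{\mu,L}$. We put $\kappa=L/\mu$ and write $f^*$ for the minimum of $f$. For an iteration $x_{k+1}=x_k+\alpha_kd_k$, let $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$.

De Klerk, Glineur, and Taylor [1] proved that steepest descent with exact line search satisfies

$$f_{k+1}-f^*\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2(f_k-f^*)=\Big(1-\frac4\kappa+O(\kappa^{-2})\Big)(f_k-f^*). \tag{2}$$

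Equality holds at every step for a suitable quadratic and starting point.

Conjugate gradient methods take $d_{k+1}=-g_{k+1}+\beta_kd_k$. The Fletcher-Reeves (FR) [2] and Dai-Yuan (DY) [3] parameters are

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

The poor worst-case behaviour of such methods was already noted by Nemirovski and Yudin [4]. The best bounds on $\mathcal F_{\mu,L}$ that we know for the classical formulas are due to Das Gupta et al. [5]. Their bounds for the FR and Polak-Ribière-Polyak methods are weaker than (2), and they give examples on which these methods do no better than steepest descent. Karimi and Vavasis [6] obtain an accelerated rate by interleaving conjugate gradient steps with accelerated gradient steps.

Zhou and Ni [7] proposed the direction

$$d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_k^{\rm DY}d_k, \tag{3}$$

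$$\theta_{k+1}=\max\left\{\frac1\tau\,\frac{|g_k^Td_k|}{|d_k^Ty_k|},\ \frac{2g_{k+1}^Td_k-g_k^Td_k}{d_k^Ty_k}\right\}, \tag{4}$$

with $\tau=1/2$. They proved that $\liminf\|g_k\|=0$ under the strong Wolfe conditions, but gave no rate. In their proof, the factor $1/\tau=2$ serves to compensate for line search errors. We ask what it does to the worst-case speed. We allow any fixed $\tau\in[1/2,1)$ and call the method SDYCG($\tau$).

With exact line search, we prove the following.

- On every $f\in\mathcal F_{\mu,L}$, the function values converge with factor at most $1-(\underline c(\tau)-O(\kappa^{-1/2}))/\kappa$, where
$$\underline c(\tau)=2\big(\sqrt{1+\tau}+\sqrt{2\tau}\big)^2. \tag{5}$$
In particular, $\underline c(1/2)=5+2\sqrt6\approx9.899$ (Theorem 4).
- For $\tau=1/2$, this constant cannot be replaced by any number above $10$. For infinitely many $\tau$ it is exact, and the supremum of the attainable constants over the family is $16$ (Theorem 7 and Corollary 9).
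- For $\kappa$ near $1$, the method is slower than steepest descent in the worst case (Proposition 8).

The method uses no restart and no knowledge of $\mu$ or $L$. We know of no published bound on $\mathcal F_{\mu,L}$ that improves on (2) for a classical conjugate gradient formula or a multiple of one.

The closest results concern the heavy-ball method with constant parameters. Goujaud, Taylor, and Dieuleveut [8] used cycles on regular polygons to show that it cannot accelerate. Hernanz [9] showed that its best tuning is asymptotically four times faster than gradient descent. That tuning depends on $\mu$ and $L$, whereas SDYCG($\tau$) approaches the same factor without them. The constant-parameter analyses of [9, 10] do not cover SDYCG, whose step and momentum depend nonlinearly on the iterates. Our examples do build on the decaying spirals of [9]; related spirals appear in [11] and in work of Pasechniuk-Vilensky described in [9]. Here the spirals must also satisfy the line search equation and be reachable from $d_0=-g_0$.

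Section 2 states the algorithm and proves a one-step inequality. Section 3 derives the convergence bound, and Section 4 constructs the examples. The constants are compared in Section 5, and conclusions follow in Section 6.

## 2. Spectral Dai-Yuan-Type Conjugate Gradient Method

We require the step size $\alpha_k>0$ to satisfy

$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le-\sigma'g_k^Td_k, \tag{6}$$

where $\sigma,\sigma'\ge0$. Exact line search is the case $\sigma=\sigma'=0$. Strong Wolfe steps satisfy (6) with $\sigma'=\sigma$.

*SDYCG($\tau$) Algorithm*

*Step 1* (initialization). Fix $\tau\in[1/2,1)$ and a point $x_0$, and put $k=0$.

*Step 2* (termination). Stop if $g_k=0$.

*Step 3* (direction). Obtain $d_k$ from (3) and (4).

*Step 4* (step size). Choose any $\alpha_k>0$ satisfying (6).

*Step 5* (update). Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

All estimates below concern iterates before termination. The letter $C$ denotes positive constants that depend only on $\tau$. We normalize the direction as in Dai and Yuan [3].

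**Lemma 1.** *Suppose that $\sigma,\sigma'\le(1-\tau)/2$. Then each $d_k$ is a descent direction. The quantities $u_k=d_k/(g_k^Td_k)$ and $l_k=-g_{k+1}^Tu_k\in[-\sigma,\sigma']$ satisfy*

$$u_0=\frac{g_0}{\|g_0\|^2},\qquad(1-\tau l_k)u_{k+1}=\tau u_k+\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{7}$$

*Proof.* Assume that $g_k^Td_k<0$, which holds for $k=0$. Then $d_k^Ty_k=(1+l_k)|g_k^Td_k|$. The two entries in (4) equal $1/(\tau(1+l_k))$ and $(1+2l_k)/(1+l_k)$. The first is the larger, since $1+2l_k\le2-\tau\le1/\tau$. Hence

$$d_{k+1}=-\frac{\|g_{k+1}\|^2}{\tau(1+l_k)}\Big(\tau u_k+\frac{g_{k+1}}{\|g_{k+1}\|^2}\Big).$$

The inner product of $g_{k+1}$ with the vector in parentheses is $1-\tau l_k>0$. This gives descent and (7). □

With exact line search, (7) is the conjugate gradient method with $\beta_k=\tau\beta_k^{\rm FR}$. It belongs to the class whose global convergence was proved by Gilbert and Nocedal [12].

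The first step is a steepest descent step, so (2) cannot be improved step by step. We will use a potential function instead. Define

$$\varrho=\sqrt{\frac{2\tau}{1+\tau}},\quad a=\frac{1-\varrho}{1-\tau}=\frac1{(1+\tau)(1+\varrho)},\quad b=\varrho a,\quad q=\frac{(1+\tau)b^2}{2\sqrt\tau},\quad\chi=\frac\varrho{1-\tau}.$$

Direct substitution gives

$$a+b=\frac1{1+\tau},\qquad\frac1{1-\tau^2}-\frac{2b}{1-\tau}=a^2,\qquad\frac1{1-\tau}-a=\chi,\qquad\frac{b^2}{q^2}=\underline c(\tau). \tag{8}$$

Since $\tau\ge1/2$, we have $\varrho>4/5$. Consequently $a\le3/8$ and $\chi\ge8/5$. Also $b^2\le q$.

For $t>0$, let $P(t)$ and $Q(t)$ be the positive solutions of

$$P(t)Q(t)=q^2,\qquad P(t)-Q(t)=\frac at.$$

Thus $Q(t)=\frac12\big(\sqrt{4q^2+a^2/t^2}-a/t\big)<q$. As functions of $a/t$, the derivatives of $P$ and $Q$ lie in $[\frac12,1]$ and $[-\frac12,0]$, respectively. In particular,

$$0\le Q(t')-Q(t)\le\frac a2\Big(\frac1t-\frac1{t'}\Big)\qquad(t\le t'). \tag{9}$$

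Put $\Phi(t)=\int_1^t(q^2-Q(v)^2)\,dv$. Then $\Phi'(t)=aQ(t)/t$, so $0\le\Phi(t)\le aq\log t$ for $t\ge1$. The potential is

$$V(u,g,x)=\frac{\|u\|^2}{1-\tau^2}-\frac{2b\,u^Tx}{1-\tau}-\frac{a^2}{\|g\|^2}+2bP(\|g\|^2)(g^Tx-1)+\Phi(\|g\|^2).$$

**Lemma 2.** *Suppose that vectors $u,g,\bar g,x$ satisfy $g^Tu=1$, $\bar g^Tx\ge1$, and $\|x\|\le1$. Put $l=-\bar g^Tu$ and $\bar u=\tau u+\bar g/\|\bar g\|^2$. Then*

$$q^2\|\bar g-g\|^2\ge b^2(2-\|x\|^2)+V(\bar u,\bar g,x)-V(u,g,x)-C|l|. \tag{10}$$

*Proof.* Write $N=\|g\|^2$, $\bar N=\|\bar g\|^2\ge1$, $P=P(N)$, $Q=Q(N)$, and $\bar Q=Q(\bar N)$. Let $\gamma=g^Tx-1$ and $\bar\gamma=\bar g^Tx-1\in[0,\sqrt{\bar N}]$.

We expand the inequality $\|u-bx-Pg+Q\bar g\|^2\ge0$. In doing so we use

$$\|Pg-Q\bar g\|^2=q^2\|\bar g-g\|^2+\frac{a^2}N-(q^2-Q^2)(\bar N-N)$$

and the following consequence of the arithmetic-geometric mean inequality:

$$2P-\frac{2a(a+b)}N=\frac{2\tau P+2Q}{1+\tau}\ge\frac{4\sqrt\tau\,q}{1+\tau}=2b^2.$$

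The result is

$$\begin{aligned}q^2\|\bar g-g\|^2\ge{}&b^2(2-\|x\|^2)+\frac{a^2}N-\|u\|^2+2b\,u^Tx-2bP\gamma\\&+2bQ\bar\gamma+(q^2-Q^2)(\bar N-N)+2Ql.\end{aligned} \tag{11}$$

Next, $\|\bar u\|^2=\tau^2\|u\|^2+(1-2\tau l)/\bar N$ and $\bar u^Tx=\tau u^Tx+(1+\bar\gamma)/\bar N$. By (8),

$$\begin{aligned}V(\bar u,\bar g,x)-V(u,g,x)={}&\frac{a^2}N-\|u\|^2+2b\,u^Tx-2bP\gamma+2b\bar\gamma\Big(\bar Q-\frac\chi{\bar N}\Big)\\&+\Phi(\bar N)-\Phi(N)-\frac{2\tau l}{(1-\tau^2)\bar N}.\end{aligned} \tag{12}$$

The terms containing $l$ in (11) and (12) are bounded by $C|l|$. Comparing the other terms, we see that it suffices to prove

$$J:=\int_N^{\bar N}\big(Q(t)^2-Q^2\big)\,dt\ \ge\ \frac{2b\bar\gamma(Z-\chi)}{\bar N},\qquad\text{where }Z=\bar N(\bar Q-Q). \tag{13}$$

Monotonicity of $Q(t)$ gives $J\ge0$, whichever of $N$ and $\bar N$ is larger. We may therefore assume that $Z>\chi\ge8/5$. Then $\bar N>N$, and (9) gives $\bar N/N\ge1+2Z/a>5$.

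For $\bar N/5\le t\le\bar N$, another application of (9) yields

$$Q(t)^2-Q^2=(\bar Q^2-Q^2)-(\bar Q^2-Q(t)^2)\ge\bar Q\Big[\frac Z{\bar N}-a\Big(\frac1t-\frac1{\bar N}\Big)\Big].$$

Integrating over this interval, we get

$$J\ge\bar Q\Big[\frac45Z-a\Big(\log5-\frac45\Big)\Big]\ge\frac45\bar Q\Big(Z-\frac25\Big). \tag{14}$$

On the other hand, $\bar N\bar Q\ge Z$, so

$$b^4\le q^2=\bar Q^2\Big(1+\frac a{\bar N\bar Q}\Big)\le\frac{79}{64}\bar Q^2.$$

Hence $b\le\frac{16}{15}\sqrt{\bar Q}$, and

$$\frac{2b\bar\gamma(Z-\chi)}{\bar N}\le\frac{32}{15}\sqrt{\frac{\bar Q}{\bar N}}\Big(Z-\frac85\Big)\le\frac{32}{15}\,\bar Q\,\frac{Z-8/5}{\sqrt Z}. \tag{15}$$

Finally, $\max_{Y\ge0}(Y-\frac38Y^{3/2})=\frac{256}{243}<\frac65$. Taking $Y=Z-\frac25$ gives $Z-\frac85\le\frac38\sqrt Z\,(Z-\frac25)$. Thus the right side of (15) is at most the right side of (14), which proves (13). □

## 3. Convergence Analysis

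For triples $z=(x,g,\phi)$ and $z'=(x',g',\phi')$, define

$$I(z,z')=\phi-\phi'-g'^T(x-x')-\frac\mu2\|x-x'\|^2-\frac{\|g-g'-\mu(x-x')\|^2}{2(L-\mu)}.$$

The next result is due to Taylor, Hendrickx, and Glineur [13, Theorem 4].

**Lemma 3.** *A finite family of triples consists of points, gradients, and values of some $f\in\mathcal F_{\mu,L}$ if and only if $I(z,z')\ge0$ for every ordered pair in the family.*

The same statement holds for a countable family containing $(0,0,0)$. Indeed, by the Arzelà-Ascoli theorem, interpolants of increasing finite subfamilies have a subsequence that converges locally uniformly together with its gradients.

**Theorem 4.** *Fix $\tau\in[1/2,1)$. There are constants $C,\Delta_0>0$, depending only on $\tau$, with the following property. Suppose that $f\in\mathcal F_{\mu,L}$, in any dimension, and that*

$$\Delta:=\kappa^{-1/2}+\sigma+\sigma'\sqrt\kappa\le\Delta_0.$$

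*Then every sequence generated by SDYCG($\tau$) satisfies*

$$f_k-f^*\le(1+C\Delta)\Big(1-\frac{\underline c(\tau)-C\Delta}\kappa\Big)^k(f_0-f^*). \tag{16}$$

*Proof.* After translation and scaling, we have $\mu=1$, $L=\kappa$, and $f^*=f(0)=0$. Choose $\Delta_0\le(1-\tau)/2$, so that Lemma 1 applies. Put

$$F_k=2f_k,\qquad E_k=\tfrac12(F_k+\|x_k\|^2).$$

Properties (P1) and (P2) imply

$$\|x_k\|^2\le E_k\le F_k\le2E_k,\qquad F_k\le\|g_k\|^2\le\kappa F_k,\qquad g_k^Tx_k\ge E_k. \tag{17}$$

*Decrease in one step.* By Lemma 3 and the Cauchy-Schwarz inequality,

$$F_k-F_{k+1}+2g_{k+1}^Ts_k\ge\|s_k\|^2+\frac{\|y_k-s_k\|^2}{\kappa-1}\ge\frac{\|y_k\|^2}{\kappa+1}+\frac{\|s_k\|^2}2=:S_k.$$

Moreover,

$$2g_{k+1}^Ts_k=\frac{2l_k}{1+l_k}\,y_k^Ts_k\le2\sigma'\|y_k\|\|s_k\|\le2\sigma'\sqrt\kappa\,S_k.$$

Since $2\sigma'\sqrt\kappa\le1/2$, it follows that

$$\|y_k\|^2+\frac\kappa2\|s_k\|^2\le\hat\kappa(F_k-F_{k+1}),\qquad\hat\kappa=\frac{\kappa+1}{1-2\sigma'\sqrt\kappa}. \tag{18}$$

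In particular, $F_k$ decreases. From (7) and (17),

$$\sqrt{F_{k+1}}\,\|u_{k+1}\|\le\frac{\tau\sqrt{F_k}\,\|u_k\|+1}{1-\tau(1-\tau)/2}.$$

The denominator exceeds $\tau$, and $\sqrt{F_0}\,\|u_0\|\le1$. Therefore

$$\sqrt{F_k}\,\|u_k\|\le C\qquad\text{for all }k. \tag{19}$$

*The rescaled potential.* Define $W_k(x,E)=E\,V(\sqrt E\,u_k,\ g_k/\sqrt E,\ x/\sqrt E)$. With $N=\|g_k\|^2$, this is

$$W_k(x,E)=\frac{E^2\|u_k\|^2}{1-\tau^2}-\frac{2bE\,u_k^Tx}{1-\tau}-\frac{a^2E^2}N+2bP(N/E)(g_k^Tx-E)+E\,\Phi(N/E).$$

Let $w_k=W_k(x_k,E_k)$. By (17) and (19),

$$|w_k|\le C\sqrt\kappa\,F_k. \tag{20}$$

Apply Lemma 2 to the vectors $\sqrt E\,u_k$, $g_k/\sqrt E$, $g_{k+1}/\sqrt E$, and $x_{k+1}/\sqrt E$, where $E=E_{k+1}$. Its hypotheses follow from (17).

By (7), the vector $\bar u$ of that lemma is $(1-\tau l_k)\sqrt E\,u_{k+1}$. By (19), removing the factor $1-\tau l_k$ changes $V$ by at most $C|l_k|\le C\Delta$. We multiply (10) by $E$ and use $2E-\|x_{k+1}\|^2=F_{k+1}$ to obtain

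$$q^2\|y_k\|^2\ge b^2F_{k+1}+w_{k+1}-W_k(x_{k+1},E_{k+1})-C\Delta F_k. \tag{21}$$

*Changing the reference point.* We compare $W_k(x_{k+1},E_{k+1})$ with $w_k$ along the segment

$$(x,E)=(1-t)(x_k,E_k)+t(x_{k+1},E_{k+1}),\qquad0\le t\le1.$$

On this segment, $\|x\|^2\le F_k$ and $(1-t)F_k/2\le E\le F_k\le N$. Since $g_k^Ts_k<0$, we have

$$s_k^T\nabla_xW_k=-\frac{2bE\,u_k^Ts_k}{1-\tau}+2bP(N/E)\,g_k^Ts_k\le C\sqrt{F_k}\,\|s_k\|.$$

To estimate $\partial_EW_k$, we use (19) and the relations

$$P(N/E)\le q+a,\qquad0\le\partial_E\big[P(N/E)\big]\le\frac aN,\qquad|g_k^Tx-E|\le2N,$$

$$\partial_E\big[E\,\Phi(N/E)\big]=\Phi(N/E)-aQ(N/E).$$

They give $|\partial_EW_k|\le C\log\big(2\kappa/(1-t)\big)$. The integral of this bound over $[0,1]$ is at most $C\log(2\kappa)$. Also,

$$|E_k-E_{k+1}|\le\tfrac12(F_k-F_{k+1})+\sqrt{F_k}\,\|s_k\|.$$

Thus, with $\Lambda=C\log(2\kappa)$,

$$\begin{aligned}W_k(x_{k+1},E_{k+1})-w_k&\le\Lambda(F_k-F_{k+1})+\Lambda\sqrt{F_k}\,\|s_k\|\\&\le\Lambda(F_k-F_{k+1})+\frac{q^2\kappa}2\|s_k\|^2+\frac{\Lambda^2}{2q^2\kappa}F_k.\end{aligned} \tag{22}$$

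*Contraction.* Put $H=q^2\hat\kappa+\Lambda+b^2$ and $\mathcal L_k=HF_k+w_k$. Combining (18), (21), and (22), and noting that $\Lambda^2/\kappa\le C\Delta$, we find

$$\mathcal L_{k+1}\le\mathcal L_k-(b^2-C\Delta)F_k.$$

By (20) and the definition of $H$,

$$|\mathcal L_k-q^2\kappa F_k|\le C\Delta\,\kappa F_k.$$

If $\Delta_0$ is small enough, then $\mathcal L_k>0$ and

$$\mathcal L_{k+1}\le\Big(1-\frac{b^2/q^2-C\Delta}\kappa\Big)\mathcal L_k.$$

Since $b^2/q^2=\underline c(\tau)$, iteration of this inequality proves (16). □

Theorem 4 therefore improves on (2) for all large $\kappa$ in each of three cases:

- exact line search;
- steps that do not pass the line minimizer ($\sigma'=0$), with a small tolerance $\sigma$ independent of $\kappa$;
- strong Wolfe steps for which $\sigma\sqrt\kappa$ is small.

## 4. Worst-Case Examples

Line searches are exact from now on. Identify $\mathbb R^4$ with $\mathbb R\times\mathbb R\times\mathbb C$. Fix an integer $K\ge4$, and put $\omega=2\pi/K$ and $(\omega_1,\omega_2,\omega_3)=(0,\pi,\omega)$. Let $O$ be the orthogonal map that multiplies the $j$th coordinate by $e^{i\omega_j}$.

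For $0<r<1$ and $h>0$, set

$$\zeta_j=re^{i\omega_j},\qquad A_j=\frac{(1-\zeta_j)(1-\tau\bar\zeta_j)}h.$$

Choose amplitudes $\xi_j\ge0$, not all zero, such that

$$\sum_{j=1}^3\xi_j^2\,|1-\zeta_j|^2(\cos\omega_j-\tau r)=0. \tag{23}$$

The *spiral* with these parameters is the sequence $z_k=(x_k,g_k,f_k)$, $k\in\mathbb Z$, with coordinates

$$x_k^j=\xi_j\zeta_j^k,\qquad g_k^j=A_jx_k^j,\qquad f_k=\tfrac12g_k^Tx_k.$$

We also put $z_\infty=(0,0,0)$. Part (b) of the next lemma is, coordinate by coordinate, the computation in [9, Lemma 2].

**Lemma 5.** *Every spiral has the following properties.*

*(a) We have $g_k^Ts_k<0$ and $g_{k+1}^Ts_k=0$. The vectors $u_k=s_k/(g_k^Ts_k)$ satisfy $u_k=\tau u_{k-1}+g_k/\|g_k\|^2$. The vector $\tilde g_0=u_0/\|u_0\|^2$ satisfies $\|\tilde g_0-g_0\|=\tau r\|g_0\|$.*

*(b) Put $\Gamma_j=\operatorname{Re}A_j-\mu-|A_j-\mu|^2/(L-\mu)$. For all indices $k,k'$, including $\infty$,*

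$$I(z_k,z_{k'})=\frac12\sum_{j=1}^3\Gamma_j|x_k^j-x_{k'}^j|^2-\operatorname{Im}A_3\,\operatorname{Im}\big(\overline{x_{k'}^3}\,x_k^3\big), \tag{24}$$

$$\big|\operatorname{Im}\big(\overline{x_{k'}^3}\,x_k^3\big)\big|\le\frac12\cot\frac\pi K\,|x_k^3-x_{k'}^3|^2. \tag{25}$$

*Proof.* Since $r^2/\zeta_j=\bar\zeta_j$, we have $s_k-\tau r^2s_{k-1}=-hg_k$. The product $g_{k+1}^Ts_k$ equals $-r^{2k+1}/h$ times the left side of (23), so it vanishes. Hence $g_k^Ts_k=-h\|g_k\|^2$. Division by this number gives the recurrence for $u_k$, because $\|g_k\|=r\|g_{k-1}\|$.

The two terms in that recurrence are orthogonal, and $\|u_{-1}\|=r\|u_0\|$. The angle between $u_0$ and $g_0$ therefore has sine $\tau r$. Since $\tilde g_0$ is the projection of $g_0$ on $u_0$, part (a) follows.

Formula (24) is obtained by substitution. For (25), use $|v-v'|^2\ge2|v||v'|(1-\cos\psi)$, where $\psi$ is the angle between the complex numbers $v$ and $v'$. Here $\psi$ is a multiple of $2\pi/K$, so $|\sin\psi|\le(1-\cos\psi)\cot(\pi/K)$. □

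Call a spiral *strict* if

$$I(z_0,z_k)>0\quad\text{and}\quad I(z_k,z_0)>0\qquad(k=1,2,\dots,\infty). \tag{26}$$

Call it *startable* if (26) also holds after $g_0$ is replaced by $\tilde g_0$.

A spiral carries momentum from its past, whereas the algorithm starts with none. The following lemma bridges this difference by deforming one spiral slowly into another.

**Lemma 6.** *Fix $K$, and suppose that the parameters $r,h,\xi$ of a spiral depend continuously on $t\in[0,1]$. Assume that all these spirals are strict and that the spiral at $t=0$ is startable. Then there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^4$ and $x_0$ for which SDYCG($\tau$) with exact line search does not terminate and satisfies*

$$f_{k+1}-f^*=r(1)^2(f_k-f^*)$$

*for all large $k$.*

*Proof.* Rescale the amplitudes so that $e(t):=u_0$ is a unit vector for each spiral. Let $\lambda(t)=\|s_0\|$ and $\varphi(t)=f_0$. These functions are continuous, and Lemma 5(a) gives $e(t)^TOe(t)=\tau r(t)$.

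Since $z_k\to z_\infty$ uniformly in $t$, compactness gives a common positive lower bound for all the quantities in (26). We may take the same bound for the modified inequalities at $t=0$.

For a large integer $T$, put $t_k=\min\{k/T,1\}$ and define

$$e_k=O^ke(t_k),\qquad r_k=\frac{e_{k-1}^Te_k}\tau,\qquad R_0=1,\qquad R_k=r_kR_{k-1}.$$

As $T\to\infty$, we have $r_k-r(t_k)\to0$ uniformly in $k$. For large $T$, all $r_k$ therefore lie in a fixed compact subinterval of $(0,1)$. Define new data by

$$x_k=\sum_{j\ge k}\lambda(t_j)R_je_j,\qquad f_k=\varphi(t_k)R_k^2,\qquad u_k=\frac{e_k}{R_k},$$

$$g_0=e_0,\qquad g_k=R_k\,\frac{e_k-\tau r_ke_{k-1}}{1-\tau^2r_k^2}\quad(k\ge1).$$

These data satisfy $g_k^Tu_k=1$, $g_{k+1}^Tu_k=0$, and (7) with $l_k=0$. Moreover, $x_k-x_{k+1}$ is a positive multiple of $u_k$. If the parameters were constant, the formulas would reproduce the spiral, with $\tilde g_0$ in place of $g_0$.

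Now consider the rescaled triples

$$\big(R_k^{-1}O^{-k}x_{k+j},\ R_k^{-1}O^{-k}g_{k+j},\ R_k^{-2}f_{k+j}\big).$$

Compare each with the triple $z_j$ of the spiral at $t_k$, using $\tilde g_0$ when $k=j=0$. Their difference tends to zero as $T\to\infty$, uniformly in $k,j\ge0$. For bounded $j$, this follows from uniform continuity and the geometric convergence of the series for $x_k$. For large $j$, both triples are bounded by a fixed decaying geometric sequence.

The function $I$ is continuous, is invariant under $O$, and is multiplied by $R_k^{-2}$ under this rescaling. For large $T$, it is thus positive on every ordered pair of distinct triples from the new data and $(0,0,0)$. Lemma 3 provides an interpolating function $f\in\mathcal F_{\mu,L}$ with $f^*=f(0)=0$.

By Lemma 1 and the uniqueness of line minimizers, SDYCG($\tau$) generates exactly the points $x_k$ on this function. For $k\ge T$, we have $f_{k+1}=r(1)^2f_k$. □

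For each $K\ge4$ with $\cos(2\pi/K)<\tau$, define

$$\nu_K=\frac{\tau-\cos(2\pi/K)}{1-\tau},\qquad c_K(\tau)=2\Big(1+3\tau+2\tau\nu_K+\frac{1+\tau}{\nu_K}\Big). \tag{27}$$

Let $\overline c(\tau)$ be the smallest of these numbers $c_K(\tau)$.

**Theorem 7.** *Fix $\tau\in[1/2,1)$ and $c>\overline c(\tau)$. For every sufficiently large $\kappa$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^4$ and $x_0$ for which SDYCG($\tau$) with exact line search satisfies*

$$f_{k+1}-f^*=\Big(1-\frac c{2\kappa}\Big)^2(f_k-f^*)>0$$

*for all large $k$.*

*Proof.* Take $\mu=1$ and $L=\kappa$. Choose $K$ and $m>1$ with $mc_K<c$, and put $c^*=\max\{c,\,8m/(1-\tau)\}$. We use spirals with $h=(1-r)(1-\tau r)/m$, so that

$$A_1=m,\qquad A_2=m\,\frac{(1+r)(1+\tau r)}{(1-r)(1-\tau r)}.$$

For real $A_j$, the condition $\Gamma_j>0$ means $1<A_j<\kappa$. Thus $\Gamma_1>0$ for large $\kappa$.

Let $r^*=1-c^*/(2\kappa)$. At $r=r^*$,

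$$\frac{A_2}\kappa\longrightarrow\frac{4(1+\tau)m}{(1-\tau)c^*}<1\qquad(\kappa\to\infty).$$

Since $A_2$ increases with $r$, we have $\Gamma_2>0$ on $0<r\le r^*$ for large $\kappa$.

Next let $r=1-\vartheta/(2\kappa)$ with $\vartheta\in[c,c^*]$. Then $A_3/\kappa\to2mB/((1-\tau)\vartheta)$, where $B=(1-e^{i\omega})(1-\tau e^{-i\omega})$. A calculation gives

$$\operatorname{Re}B-|\operatorname{Im}B|\cot\frac\pi K=2(1-\tau)\nu_K,\qquad|B|^2=(1-\tau)^2\nu_Kc_K.$$

Consequently, uniformly in $\vartheta$,

$$\frac1\kappa\Big(\Gamma_3-|\operatorname{Im}A_3|\cot\frac\pi K\Big)\longrightarrow\frac{4m\nu_K}\vartheta\Big(1-\frac{mc_K}\vartheta\Big)>0. \tag{28}$$

Also, $\tau r>\cos\omega$ on this range for large $\kappa$.

Fix a large $\kappa$ and keep $\xi_1=1$. We follow a path of spirals in three stages, maintaining (23) throughout.

1. With $\xi_3=0$, increase $r$ from a small value $r_0>0$ to $r^*$.
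2. With $r=r^*$, decrease $\xi_2$ to zero while $\xi_3$ increases. This is possible because both of their coefficients in (23) are negative.
3. With $\xi_2=0$, increase $r$ from $r^*$ to $1-c/(2\kappa)$.

By (24), (25), and (28), all spirals on this path are strict.

As $r_0\to0$, both $A_1$ and $A_2$ tend to $m\in(1,\kappa)$. The quantities in (26) for the first spiral then stay above a positive constant times $\|x_0\|^2$. By Lemma 5(a), replacing $g_0$ by $\tilde g_0$ changes them by $O(r_0)\|x_0\|^2$. The first spiral is therefore startable when $r_0$ is small, and Lemma 6 applies. □

The same construction shows that some lower bound on $\kappa$ is needed for an improvement over (2).

**Proposition 8.** *Fix $\tau\in[1/2,1)$. If $\kappa>1$ is sufficiently close to $1$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^4$ and $x_0$ for which SDYCG($\tau$) with exact line search satisfies*

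$$f_{k+1}-f^*=\frac94\Big(\frac{\kappa-1}{\kappa+1}\Big)^2(f_k-f^*)>0$$

*for all large $k$.*

*Proof.* Scale so that $\mu=1-\varepsilon$ and $L=1+\varepsilon$, where $\varepsilon=(\kappa-1)/(\kappa+1)$. Then

$$\Gamma_j=\frac{\varepsilon^2-|A_j-1|^2}{2\varepsilon}.$$

Take $K=4$, $h=1$, $\xi_2=0$, $\xi_3=1$, and $0<r\le3\varepsilon/2$. Equation (23) gives $\xi_1^2=O(r)$.

We have $A_1=1+O(\varepsilon)$ and $A_3=1+\tau r^2-i(1-\tau)r$. Hence $\Gamma_1\ge-C\varepsilon$ and $\Gamma_3\ge7\varepsilon/32-C\varepsilon^2$. For the pairs in (26), the last term of (24) has modulus at most $r^2$. All quantities in (26) are therefore at least $7\varepsilon/64-C\varepsilon^2$, uniformly in $r$.

Fix $\varepsilon$ so small that this bound is positive. By Lemma 5(a), the spiral is startable for sufficiently small $r$. Apply Lemma 6, increasing $r$ to $3\varepsilon/2$. □

## 5. Comparison of the Constants

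Define the worst-case asymptotic factor by

$$\rho(\tau,\kappa)=\sup\ \limsup_{k\to\infty}\,(f_k-f^*)^{1/k}.$$

The supremum is over all dimensions, all $f\in\mathcal F_{\mu,L}$, and all starting points of SDYCG($\tau$) with exact line search. Terminating runs contribute zero. For steepest descent, the corresponding value of $\kappa(1-\rho)$ tends to $4$ by (2).

**Corollary 9.** *For each fixed $\tau\in[1/2,1)$,*

$$\underline c(\tau)\le\liminf_{\kappa\to\infty}\kappa\big(1-\rho(\tau,\kappa)\big)\le\limsup_{\kappa\to\infty}\kappa\big(1-\rho(\tau,\kappa)\big)\le\overline c(\tau). \tag{29}$$

*The bounds have the following properties.*

*(a) For the original SDYCG, $\underline c(1/2)=5+2\sqrt6$ and $\overline c(1/2)=10$.*

*(b) For each $K\ge4$, the equation $\nu_K=\sqrt{(1+\tau)/(2\tau)}$ has a unique solution $\tau_K\in(1/2,1)$. At this value, $\underline c(\tau_K)=\overline c(\tau_K)$.*

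*(c) We have $\overline c(\tau)<16$ for every $\tau\in[1/2,1)$, and $\underline c(\tau)\to16$ as $\tau\to1$.*

*Proof.* The inequalities (29) follow from Theorems 4 and 7. For (a), only $K=4$ and $K=5$ are admissible, and $c_4=10<c_5$.

For (b), equations (5) and (27) give

$$c_K(\tau)-\underline c(\tau)=2\Big(\sqrt{2\tau\nu_K}-\sqrt{(1+\tau)/\nu_K}\Big)^2.$$

As $\tau$ runs through $[1/2,1)$, the expression for $\nu_K$ increases from a value at most $1$ to infinity. Meanwhile, $\sqrt{(1+\tau)/(2\tau)}$ decreases from $\sqrt{3/2}$. They meet exactly once.

For (c), take the largest $K$ with $\nu:=\nu_K\ge1$. It is at least $4$. Since $1+\nu_K=2\sin^2(\pi/K)/(1-\tau)$ and $\sin v/v$ decreases on $(0,\pi)$,

$$1+\nu\le(1+1/K)^2(1+\nu_{K+1})<2(1+1/K)^2.$$

Thus $0\le\nu-1<9/(2K)$. Also, $2\sin^2(\pi/K)\ge16/K^2$. From (27),

$$16-c_K=\frac2\nu\Big[2(2\nu+1)\sin^2\frac\pi K-2(\nu-1)^2\Big]\ge\frac2\nu\cdot\frac{48-40.5}{K^2}>0.$$

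The limit of $\underline c(\tau)$ follows from (5). □

Table 1 lists rounded values of these formulas. The last column is the limiting ratio of worst-case iteration counts, steepest descent to SDYCG($\tau$).

**Table 1:** Worst-case constants with exact line search as $\kappa\to\infty$.

| $\tau$ | $\underline c(\tau)$ | $\overline c(\tau)$ | Minimizing $K$ | Speed-up |
|---|---|---|---|---|
| $1/2$ (SDYCG) | 9.90 | 10.00 | 4 | 2.47–2.50 |
| $\tau_4\approx0.544$ | 10.44 | 10.44 | 4 | 2.61 |
| $\tau_5\approx0.673$ | 12.04 | 12.04 | 5 | 3.01 |
| $\tau_6\approx0.759$ | 13.09 | 13.09 | 6 | 3.27 |
| $0.9$ | 14.80 | 14.85 | 10 | 3.70–3.71 |
| $0.99$ | 15.88 | 15.89 | 31 | 3.97 |

## 6. Conclusions

With exact line search and a large condition number, SDYCG is about two and a half times faster than steepest descent in the worst case over smooth strongly convex functions. Moving the constant $2$ in its spectral parameter towards $1$ brings the limiting speed-up arbitrarily close to $4$, and no fixed choice in $(1,2]$ reaches $4$.

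Three points remain open. For $\tau=1/2$, our two bounds differ by about one percent. We have not located the condition number beyond which SDYCG is the faster method; the threshold in our proof depends on $\tau$ and is not uniform as $\tau\to1$. Finally, Theorem 4 does not cover strong Wolfe steps whose tolerance stays fixed as $\kappa\to\infty$.
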